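# Dimension-Free Convergence of Nearest Neighbor Classifiers over Feature Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a k-Nearest Neighbors (kNN) classifier over pre-trained features is observed to follow the loss and the norm of a linear probe, and to depend little on the feature dimension $d$. The existing explanation contains the factor $(k/n)^{1/d}$, which gives no convergence once $d$ exceeds $\log n$.

We prove a bound in which no dimension appears, ambient or intrinsic. It needs one further property of the features, their *hubness*: how far the law of a neighbor is from the law of the data. Without hubs, kNN competes with every probe of norm $B$ at the rate $B/\sqrt{\log\log n}$, in any Hilbert space and for any number of classes. With hubs, there is no uniform rate. The double logarithm is optimal, as we show using algebraic geometry codes. Finally, doubly stochastic weights remove the hubs and attain $B/\sqrt{\log n}$ for all bounded features. No label-free transformation or nonnegative weighting has a better worst-case rate.

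## 1 Introduction

A kNN classifier is usually run on the output of a feature transformation $f$, such as a pre-trained network. Rimanic, Renggli, Li and Zhang [1] asked which properties of $f$ determine its error. For an $L_g$-Lipschitz model $g$ whose composition with $f$ approximates the posterior with squared loss $\mathcal L_{g,X}(f)$, they state the excess risk bound
$$\mathcal O\Big(k^{-1/2}+L_g\,(k/n)^{1/d}+\mathcal L_{g,X}(f)^{1/4}\Big).\tag{1.1}$$
In their experiments on 30 transformations, the loss and the Frobenius norm of a softmax probe predict the kNN error well, and $d$ does not. The bound cannot explain convergence in these experiments: for $d=2048$ and $n=50{,}000$, the factor $(k/n)^{1/d}$ exceeds $0.99$. This leaves the question that we answer here. *Does an accurate probe of small norm force kNN to be accurate, at a rate independent of the dimension? If not, which property of $f$ is missing?*

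**Challenges.** The usual proofs show that a neighbor is close to the query. This is false in high dimension, where a neighbor can be almost as far away as a random point. A probe only needs the two points to be close along a few directions. However, kNN selects neighbors without labels and does not know these directions. We must therefore show that a long displacement is, on average, short in *every fixed direction*.

**Summary of Results and Contributions.** We show that this holds at most scales $k/n$, provided that a neighbor is distributed nearly like a data point. The failure of that condition is known in the applied literature as *hubness* [11]. The table gives the worst-case excess risk over all dimensions, for features of diameter at most one and a posterior given by a probe of norm one. The rule, including $k$, may depend on the feature distribution but not on the task.

| Rule | Features | Excess risk |
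|---|---|---|
| kNN | arbitrary | $\Theta(1)$ |
| kNN | without hubs | $\Theta(1/\sqrt{\log\log n})$ |
| softmax weights | without hubs | $\Theta(1/\sqrt{\log n})$ |
| doubly stochastic weights | arbitrary | $\Theta(1/\sqrt{\log n})$ |
| best label-free transformation and nonnegative weights | arbitrary | $\Theta(1/\sqrt{\log n})$ |

The upper bounds allow imperfect probes and any amount of hubness, with absolute constants. Even when $k$ is tuned to the task, kNN without hubs can need doubly exponentially many samples.

## 2 Related Work

Classical results on kNN [2, 3, 4] concern a fixed space. Later rates depend on an intrinsic dimension [5], on smoothness relative to the mass of balls [6], or on compactness in a function space [7]. These assumptions do not hold uniformly over the problems considered here. Yang and Zhang [9] obtain the rate $d/n$ for a logistic model with Gaussian design, and show that a modified design restores the curse of dimensionality. Gadat, Gerchinovitz and Marteau [8] prove a logarithmic lower bound for kNN in a Gaussian functional model. We know of no earlier rate for kNN that is uniform in the dimension and requires only small hubness. Our proofs do not use (1.1).

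The law of a selected neighbor underlies Stone's theorem [3]. Györfi, Pestov, Walk and Weiss [10] recently used its density to control noise and approximation errors in metric spaces. In their consistency arguments, locality comes from shrinking radii. Here the law of the neighbor is what produces locality. Hubness as a high-dimensional phenomenon was studied by Radovanović, Nanopoulos and Ivanović [11].

Several of our tools are known. Lemma 4.4 is a one-directional form of the inclusion between Gaussian kernel spaces of different widths [16]. Doubly stochastic Gaussian kernels [13] appear in manifold learning [14] and in entropic transport [15]. Dimension-free logarithmic rates also occur for the covariance lost under a well-chosen partition [17, 18]. The codes in our main lower bound are *locally dense* in the sense of Dumer, Micciancio and Sudan [19], and we obtain them by their averaging argument.

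## 3 Preliminaries

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., with labels in a finite set. Write $\eta(x)$ for the vector of posterior probabilities and $R^*$ for the Bayes error on the *raw* data. The transformation $f$ takes values in a separable Hilbert space. We put $Z=f(X)$ and $Z_i=f(X_i)$, denote their law by $\mu$, and let $\tilde Z$ be an independent copy of $Z$. **Throughout, the support of $\mu$ has diameter at most 1.**

A *probe of norm $B$* is a map $g(z)=G(Wz)$, where $W$ is a linear map into a Euclidean space, $\|W\|_F\le B$, and $G$ is a 1-Lipschitz map into the probability simplex. The main example is $\mathrm{softmax}(Wz+w_0)$. As in [1], its loss is
$$\mathcal L=\mathcal L_{g,X}(f)=\mathbb E\|g(f(X))-\eta(X)\|^2 .$$
For features of a different diameter, multiply $B$ by that diameter.

A *voting rule* computes weights $V_1,\dots,V_n\ge0$ with sum one from $Z,Z_1,\dots,Z_n$ and independent randomness. It predicts a label of largest total weight, and may use knowledge of $\mu$. We write $R$ for its error probability, averaged over the sample, and put $v=\mathbb E\sum_iV_i^2$. For kNN, distance ties are broken uniformly at random, $v=1/k$, and we add the subscripts $n,k$.

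**Definition 3.1.** Draw an index $I$ with probabilities $V_i$, put $Z'=Z_I$, and let $\nu$ be the law of $Z'$. The *hubness* and the *displacement* of the rule are
$$h=\sup_A|\nu(A)-\mu(A)|,\qquad \Delta=\sup_{\|w\|=1}\mathbb E\langle w,Z-Z'\rangle^2 .$$
We call $\mu$ *hub-free* if $h_{n,k}=0$ for all $n$ and $k$.

Neither quantity involves labels. The uniform measure on an orbit of a compact group of isometries is hub-free. In general, let $O_0,\dots,O_n$ be the in-degrees in the kNN graph of $n+1$ sample points. Exchangeability gives
$$h_{n,k}\le \mathbb E\,\frac{\sum_i|O_i-k|}{2k(n+1)}.$$
The ratio on the right is, up to normalization, the *Robin Hood index* used to measure hubness in practice [12].

We repeatedly use the following fact. If all weights are at most $1/k$, then for every $\varphi\ge0$,
$$\mathbb E\,\varphi(Z,Z')=\mathbb E\sum_iV_i\,\varphi(Z,Z_i)\le\frac nk\,\mathbb E\,\varphi(Z,\tilde Z).\tag{3.1}$$
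This also holds conditionally on $Z$.

## 4 Impact of Hubness on kNN Convergence

This section states the upper bounds and derives the main theorem from its ingredients. The remaining proofs are in Appendix A, in the order of the statements.

**Overview of Results.** Our main result replaces $(k/n)^{1/d}$ by a sequence whose sum is bounded by an absolute constant.

**Theorem 4.1.** *For every $\mu$ there are numbers $\varepsilon_1,\varepsilon_2,\ldots\ge0$, depending only on $\mu$, with $\sum_j\varepsilon_j\le170$ and the following property. If $j\ge1$ and $2^j\le\ln(n/k)<2^{j+1}$, then for every task with feature law $\mu$ and every probe of norm $B$,*
$$R_{n,k}-R^*\le\sqrt{2/k}+3\sqrt{\mathcal L}+2h_{n,k}+B\sqrt{2\varepsilon_j+82\,h_{n,k}}\,.\tag{4.1}$$
*In particular, for every $n\ge55$ there is a $k$, depending only on $\mu$ and $n$, such that*
$$R_{n,k}-R^*=\mathcal O\Big(n^{-1/4}+\frac{B}{\sqrt{\ln\ln n}}+\sqrt{\mathcal L}+h_{n,k}+B\sqrt{h_{n,k}}\Big),\tag{4.2}$$
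*with an absolute implied constant.*

**Implications.** The bound depends on the task through the two quantities found predictive in [1], the squared loss and the Frobenius norm. It does not depend on the dimension, the covariance spectrum, or the number of classes.

It also covers kernel machines. Let $\psi(\|z-z'\|)$ be a positive semidefinite kernel, with $\psi$ continuous, strictly decreasing and $[0,1]$-valued. Its feature map, divided by $\sqrt2$, has diameter at most one and leaves the neighbors unchanged. So Theorem 4.1 holds for probes whose logits lie in the reproducing kernel Hilbert space, with $B$ equal to $\sqrt2$ times their joint norm.

The proof has two parts: the displacement controls the risk, and the hubness controls the displacement.

### 4.1 Displacement and Risk

**Lemma 4.2.** *For every voting rule and every probe of norm $B$,*
$$R-R^*\le\sqrt{2v}+3\sqrt{\mathcal L}+2h+B\sqrt{2\Delta}.$$
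*Moreover, $R_{n,1}\le2R^*+2\sqrt{\mathcal L}+\sqrt2\,h_{n,1}+B\sqrt{\Delta_{n,1}}$.*

Small displacement is also necessary, for each individual $\mu$.

**Lemma 4.3.** *Fix $\mu$ and a voting rule. The supremum of $R-R^*$ over binary tasks whose posterior is a probe of norm one is at least $\Delta^3/1728$.*

### 4.2 Hubness and Displacement

Let $K_\beta(z)=\mathbb E\,e^{-\beta\|z-\tilde Z\|^2}$. The next lemma says that *symmetric* Gaussian weights make the displacement sub-Gaussian in each direction, whatever the measure.

**Lemma 4.4.** *Let $\beta>0$, let $w$ be a unit vector, let $b\ge0$ be a bounded measurable function, and put $\delta=Z-\tilde Z$. Then*
$$\mathbb E\,b(Z)b(\tilde Z)\,e^{-\beta\|\delta\|^2+\beta\langle w,\delta\rangle^2/2}\;\le\;\sqrt2\;\mathbb E\,b(Z)b(\tilde Z)\,e^{-\beta\|\delta\|^2}\;\le\;\sqrt2\;\mathbb E\,b(Z)^2K_\beta(Z).$$

The kNN weights are neither Gaussian nor symmetric. We compare them with Gaussian weights whose width depends on the pair of points. The lack of symmetry costs a multiple of $h$. The other main cost is the amount by which the squared neighbor radius *decreases* over the following scales. The radius may stay large, but its decrements sum to at most one.

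**Theorem 4.5.** *For every $\mu$ there are $\varepsilon_1,\varepsilon_2,\ldots\ge0$ with $\sum_j\varepsilon_j\le170$ such that*
$$\Delta_{n,k}\le\varepsilon_j+41\,h_{n,k}\qquad\text{whenever } 2^j\le\ln(n/k)<2^{j+1}.$$

**Proof of the main result.** Inserting Theorem 4.5 into Lemma 4.2 gives (4.1). For (4.2), let $m=\lfloor\log_2\ln n\rfloor-1\ge1$ and $k_j=\lfloor ne^{-2^j}\rfloor$ for $1\le j\le m$. Then $k_j\ge\sqrt n/2$ and $2^j\le\ln(n/k_j)\le2^j+\ln2<2^{j+1}$. Some $j\le m$ has $\varepsilon_j\le170/m$, and we take $k=k_j$. ∎

**Discussions.** By Markov's inequality, nine tenths of the values $k_j$ satisfy (4.2), with a larger constant. The $\varepsilon_j$ are explicit functions of the quantiles of pairwise distances, given in (A.4). Theorem 4.5 includes $k=1$, so Lemma 4.2 also gives a dimension-free, finite-sample form of the Cover–Hart inequality [2].

### 4.3 Removing the Hubs

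Let $n\ge2$ and $\beta=\frac14\ln n$. The *softmax rule* has weights $V_i\propto e^{-\beta\|Z-Z_i\|^2}$. To define the *balanced rule*, put $Z_0=Z$. By Sinkhorn's theorem [13], there are unique $b_0,\dots,b_n>0$ for which the matrix
$$Q_{ij}=b_ib_j\,e^{-\beta\|Z_i-Z_j\|^2},\qquad 0\le i,j\le n,$$
is doubly stochastic. The balanced rule has weights $V_i=Q_{0i}/(1-Q_{00})$.

**Theorem 4.6.** *For every $\mu$, the following hold.*

*(a) The softmax rule has $v\le n^{-3/4}$ and $\Delta\le h+11/\ln n$.*

*(b) For every task and every probe of norm $B$, the balanced rule satisfies*
$$R-R^*\le4n^{-1/4}+3\sqrt{\mathcal L}+\frac{3B}{\sqrt{\ln n}}.$$

*(c) If a hyperplane separates the features of two classes with margin $\gamma\le1$, the balanced rule has $R\le5n^{-\gamma^2/2}$.*

## 5 Tightness of the Bounds

In this section $f$ is the identity, $n\ge55$, $B>0$, and $c>0$ is an absolute constant. All measures have finite support. A *logistic task* has
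$$\mathbb P(Y=1\mid Z=z)=\big(1+e^{-\langle w,z\rangle-w_0}\big)^{-1},\qquad\|w\|\le B.$$
For such a task, $\mathcal L=0$ for a probe of norm $B$.

First, hubness cannot be dropped from Theorem 4.1.

**Lemma 5.1.** *For every $n$ there are a $\mu$ and a logistic task with $R_{n,k}-R^*\ge c\min\{1,B\}$ for all $k\le n$.*

Second, the balanced rule has the optimal rate. Voting rules include kNN over any further transformation, into any metric space, that is chosen without labels.

**Theorem 5.2.** *For every $n$ there is a $\mu$ such that every voting rule has $R-R^*\ge c\min\{1,B/\sqrt{\ln n}\}$ on some logistic task.*

Third, the double logarithm is necessary for kNN.

**Theorem 5.3.** *(a) For every $n$ there is a hub-free $\mu$ such that, for every $k\le n$, some logistic task has*
$$R_{n,k}-R^*\ge c\min\{1,B/\sqrt{\ln\ln n}\}.$$
*(b) For every $n$ there are a hub-free $\mu$ and a single logistic task with $B=1$ such that*
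$$\min_{k\le n}R_{n,k}-R^*\ge c\,(\ln\ln n)^{-3/2}.$$

The construction needs a homogeneous set in which each point has very many close points of the opposite class and none of its own. Codes that beat the Gilbert–Varshamov bound provide one.

**Lemma 5.4.** *Let $q=2^{16}$, $i\ge1$ and $D=D_i=255\cdot256^i$. There are an additive group $\Gamma_i\subset\mathbb F_q^D$ of size $2^{8D+1}$ and a homomorphism $\sigma:\Gamma_i\to\{\pm1\}$ with two properties:*

1. *Every nonzero word with $\sigma=1$ has Hamming weight at least $0.496D$.*
2. *At least $2^{D/2}$ words with $\sigma=-1$ have Hamming weight at most $0.49D$.*

## 6 Final Remarks

These are worst-case results. The constants are not optimized, and classical rates are faster when $d$ is small. Real embeddings often have substantial hubness. Theorem 4.1 then says little, although Theorem 4.6(b) still applies, and we do not claim that hubs always do harm. Two exponents remain open: the best power of $h$ in (4.2), and the power of $\ln\ln n$ when $k$ is tuned to the task, which lies between $1/2$ and $3/2$.

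**Conclusion.** The loss and the norm of a probe do not control kNN uniformly in the dimension. Together with hubness they do. On hub-free features, reaching excess risk $\epsilon$ with one $k$ for all posteriors that are probes of norm one takes $\exp\exp\Theta(\epsilon^{-2})$ samples in the worst case. Balancing the weights reduces this to $\exp\Theta(\epsilon^{-2})$ for all bounded features, which is optimal among voting rules.

## A Proofs

### A.1 Displacement and Risk

**Proof of Lemma 4.2.** Let $e(z)=\mathbb E\big[\|\eta(X)-g(Z)\|\mid Z=z\big]\in[0,\sqrt2]$. The weights depend on the data only through the features, so
$$\mathbb E\|\eta(X_I)-g(Z')\|=\int e\,d\nu\le\int e\,d\mu+\sqrt2\,h\le\sqrt{\mathcal L}+\sqrt2\,h.$$
Summing over the rows of $W$ gives $\mathbb E\|g(Z')-g(Z)\|^2\le\mathbb E\|W(Z'-Z)\|^2\le B^2\Delta$. By the triangle inequality,
$$\mathbb E\|\eta(X_I)-\eta(X)\|\le2\sqrt{\mathcal L}+\sqrt2\,h+B\sqrt\Delta.\tag{A.1}$$

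Let $\hat\eta$ be the vector of total weights of the labels. The labels are independent given the raw points and the weights, so $\mathbb E\|\hat\eta-\sum_iV_i\eta(X_i)\|^2\le v$. If $\hat y$ maximizes $\hat\eta$ and $y^*$ maximizes $\eta=\eta(X)$, then
$$\eta_{y^*}-\eta_{\hat y}\le(\eta-\hat\eta)_{y^*}-(\eta-\hat\eta)_{\hat y}\le\sqrt2\,\|\eta-\hat\eta\|.$$
Hence $R-R^*\le\sqrt2\big(\sqrt v+\mathbb E\|\eta(X_I)-\eta(X)\|\big)$, and (A.1) gives the first claim.

For the second claim,
$$R_{n,1}=1-\mathbb E\langle\eta(X),\eta(X_I)\rangle\le1-\mathbb E\|\eta(X)\|^2+\mathbb E\|\eta(X_I)-\eta(X)\|.$$
Now use $1-\|\eta\|^2\le2(1-\max_y\eta_y)$ and (A.1). ∎

All our lower bounds use the following lemma.

**Lemma A.1.** *Consider a binary task with $\mathbb P(Y=1\mid X)=p(Z)\in[\frac14,\frac34]$. Every voting rule satisfies*
$$R-R^*\ge\tfrac1{12}\,\mathbb E\Big[(2p(Z)-1)_+\,\mathbf 1\Big\{\sum_iV_i\,p(Z_i)<\tfrac12\Big\}\Big].$$

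**Proof.** Condition on the features and the weights. Let $\xi=\sum_iV_i(Y_i-p(Z_i))$ and $s^2=\mathbb E\xi^2>0$. The fourth cumulant of a Bernoulli($p$) variable is $p(1-p)(1-6p(1-p))$, which is negative on $[\frac14,\frac34]$. So $\mathbb E\xi^4\le3s^4$, and Hölder's inequality gives $\mathbb E|\xi|\ge s/\sqrt3$.

Since $\xi$ is centered, $\mathbb E|\xi|=2\mathbb E\xi_-\le2s\sqrt{\mathbb P(\xi<0)}$. Thus $\mathbb P(\xi<0)\ge\frac1{12}$. If $\xi<0$ and $\sum_iV_ip(Z_i)<\frac12$, the rule predicts 0. This costs $(2p(Z)-1)_+$ in excess risk. ∎

**Proof of Lemma 4.3.** Fix a unit vector $w$. The values $u=\langle w,Z\rangle$ and $u_i=\langle w,Z_i\rangle$ lie in an interval of length one. Let
$$\alpha=\mathbb E|\langle w,Z-Z'\rangle|\ge\mathbb E\langle w,Z-Z'\rangle^2,\qquad\tau=\alpha/12.$$
For $a$ uniform in that interval, put
$$p(z)=\tfrac12+\tau-\tfrac14\min\{1,|\langle w,z\rangle-a|\}.$$
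This defines a probe of norm one, and $p\in[\frac14,\frac34]$.

The variable $\sum_iV_i|u_i-u|$ lies in $[0,1]$ and has mean $\alpha$. It therefore exceeds $\alpha/2=6\tau$ with probability at least $\alpha/2$. Given the features and the weights, $|u-a|\le2\tau$ with probability at least $2\tau$. When both events occur, $2p(Z)-1\ge\tau$ and
$$\sum_iV_ip(Z_i)<\tfrac12+\tau-\tfrac14(6\tau-2\tau)=\tfrac12.$$
By Lemma A.1, the excess risk averaged over $a$ is at least $\tau^2\alpha/12=\alpha^3/1728$. Take the supremum over $w$. ∎

### A.2 Hubness and Displacement

**Proof of Lemma 4.4.** The function $\psi(s)=\sqrt2\,e^{-\beta s^2}-e^{-\beta s^2/2}$ has Fourier transform
$$\sqrt{2\pi/\beta}\,\big(e^{-\xi^2/(4\beta)}-e^{-\xi^2/(2\beta)}\big)\ge0.$$
So $\psi(\langle w,z-z'\rangle)$ is a positive semidefinite kernel. The same holds for the Gaussian kernel $e^{-\beta\|P(z-z')\|^2}$, where $P$ projects onto $w^\perp$, and hence for the product of the two. Integrating this product against $b(z)b(z')\,\mu(dz)\mu(dz')$ gives a nonnegative number, which is the first inequality. The second follows from $2b(z)b(z')\le b(z)^2+b(z')^2$ and symmetry. ∎

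**Proof of Theorem 4.5.**

*Step 1: the decrements of the radius.* For $z$ in the support, let $F_z^{-1}$ be the quantile function of $\|z-\tilde Z\|^2$. Put $\rho_z(s)=F_z^{-1}(e^{-s})$ for $s\ge0$. This function is nonincreasing and takes values in $[0,1]$. For $i,j\ge1$ define
$$d_i(z)=\rho_z(2^{i-1})-\rho_z(2^i),\qquad\Lambda_j(z)=\sum_{i\ge j}2^{j-i}d_i(z).$$
Since $d_i\ge0$ and $\sum_id_i\le1$, we have $0\le\Lambda_j\le1$ and $\sum_j\Lambda_j\le2$.

Fix $j,n,k$ as in the theorem and a unit vector $w$. Put $t=2^{j-1}\ge1$, so that $e^{2t}\le n/k\le e^{4t}$. Write $r(z)=\rho_z(t)$, $\Lambda=\Lambda_j$ and $h=h_{n,k}$. We claim that
$$\rho_z(s)\ge r(z)-\Lambda(z)\,s/t\qquad\text{for all }s\ge0.\tag{A.2}$$
For $s\le t$ this follows from monotonicity. If $2^{l-1}<s\le2^l$ with $l\ge j$, then
$$r(z)-\rho_z(s)\le\sum_{i=j}^ld_i(z)\le2^{l-j}\Lambda(z)\le\Lambda(z)\,s/t.$$

*Step 2: comparison with Gaussian weights.* For $a=0,1,2,\dots$ let $A_a=\{z:\Lambda(z)\le2^{-a}\}$ and $\beta_a=2^{a-1}t$. For $z\in A_a$, (A.2) gives $\beta_a\rho_z(s)\ge\beta_ar(z)-s/2$. Hence
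$$K_{\beta_a}(z)=\int_0^\infty e^{-\beta_a\rho_z(s)-s}\,ds\le2e^{-\beta_ar(z)}.$$
Define
$$\Phi(z,z')=\tfrac12\langle w,z-z'\rangle^2-\|z-z'\|^2+\tfrac12\big(r(z)+r(z')\big).$$
Lemma 4.4 with $b=\mathbf 1_{A_a}e^{\beta_ar/2}$ yields
$$\mathbb E\,\mathbf 1\{Z,\tilde Z\in A_a\}\,e^{\beta_a\Phi(Z,\tilde Z)}\le2\sqrt2.$$
By (3.1), the same expectation with $Z'$ in place of $\tilde Z$ is at most $2\sqrt2\,e^{4t}$.

Let $\Xi_a=\mathbf 1\{Z,Z'\in A_a\}\,\big(\Phi(Z,Z')-10\cdot2^{-a}\big)_+$. We have $10\cdot2^{-a}\beta_a=5t$, and $y_+\le e^{\beta y}/(e\beta)$ for all real $y$ and $\beta>0$. Therefore
$$\sum_{a\ge0}\mathbb E\,\Xi_a\le\sum_{a\ge0}\frac{2\sqrt2\,e^{-t}}{e\,2^{a-1}t}\le5e^{-t}.$$

*Step 3: choosing the width for each pair.* Let $\Lambda^*=\max\{\Lambda(Z),\Lambda(Z')\}$. If $\Lambda^*>0$, choose $a$ with $2^{-a-1}<\Lambda^*\le2^{-a}$. Both points then lie in $A_a$, so
$$\Phi(Z,Z')\le10\cdot2^{-a}+\Xi_a\le20\Lambda^*+\sum_{a'\ge0}\Xi_{a'}.$$
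If $\Lambda^*=0$, the outer inequality follows by letting $a\to\infty$. Since $\Lambda\in[0,1]$, we have $\mathbb E\Lambda(Z')\le\mathbb E\Lambda(Z)+h$. Thus
$$\mathbb E\,\Phi(Z,Z')\le40\,\mathbb E\Lambda(Z)+20h+5e^{-t}.\tag{A.3}$$

*Step 4: cancelling the radius.* Given $Z=z$, the squared distance to the $k$-th neighbor is distributed as $F_z^{-1}(U_{(k)})$. Here $U_{(k)}$ is the $k$-th smallest of $n$ independent uniform variables on $[0,1]$. Markov's inequality gives
$$\mathbb P(U_{(k)}>e^{-t})\le e^tk/(n+1)\le e^{-t}.$$
So $\mathbb E\|Z-Z'\|^2\le\mathbb E\,r(Z)+e^{-t}$. Also $\mathbb E\,r(Z')\ge\mathbb E\,r(Z)-h$. By the definition of $\Phi$,
$$\begin{aligned}\mathbb E\langle w,Z-Z'\rangle^2&=2\,\mathbb E\Phi(Z,Z')+2\,\mathbb E\|Z-Z'\|^2-\mathbb E\,r(Z)-\mathbb E\,r(Z')\\&\le2\,\mathbb E\Phi(Z,Z')+2e^{-t}+h.\end{aligned}$$
Together with (A.3), this gives $\Delta_{n,k}\le\varepsilon_j+41h$, where
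$$\varepsilon_j=80\,\mathbb E\Lambda_j(Z)+12\,e^{-2^{j-1}}.\tag{A.4}$$
Finally, $\sum_j\varepsilon_j\le160+12/(e-1)<170$. ∎

### A.3 Removing the Hubs

**Proof of Theorem 4.6.** Fix a unit vector $w$.

(a) All kernel values lie in $[e^{-\beta},1]$, so every weight is at most $e^\beta/n=n^{-3/4}$. This bounds $v$.

Write $K=K_\beta$ and $\hat K=\frac1n\sum_ie^{-\beta\|Z-Z_i\|^2}$. Since $V_i\hat K=\frac1ne^{-\beta\|Z-Z_i\|^2}$, Lemma 4.4 with $b=K^{-1/2}$ gives
$$\mathbb E\Big[\frac{\hat K}{\sqrt{K(Z)K(Z')}}\,e^{\beta\langle w,Z-Z'\rangle^2/2}\Big]\le\sqrt2.$$
Because $\ln K\in[-\beta,0]$, we have $\mathbb E\ln K(Z')\le\mathbb E\ln K(Z)+\beta h$. Jensen's inequality now gives
$$\beta\,\mathbb E\langle w,Z-Z'\rangle^2\le\ln2+\beta h+2\,\mathbb E\ln\big(K(Z)/\hat K\big).$$
Given $Z$, the variable $\hat K\ge e^{-\beta}$ has mean $K=K(Z)$ and variance at most $K/n$. Moreover,
$$\ln\frac K{\hat K}\le\frac K{\hat K}-1=\frac{K-\hat K}K+\frac{(K-\hat K)^2}{K\hat K}.$$
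So $\mathbb E\ln(K/\hat K)\le e^\beta/n\le1$. Hence $\Delta\le h+(2+\ln2)/\beta\le h+11/\ln n$.

(b) We have $1/b_i=\sum_jb_je^{-\beta\|Z_i-Z_j\|^2}$. So, given the sample, $b_i$ is a function of $Z_i$, and any two $b_i$ are within a factor $e^\beta$. Two entries of a row of $Q$ are therefore within a factor $e^{2\beta}=\sqrt n$. It follows that $Q_{00}$, every $V_i$, and $v$ are at most $n^{-1/2}$.

Draw $J\in\{0,\dots,n\}$ with probabilities $Q_{0j}$, coupled with $I$ so that $\mathbb P(J\ne I)\le n^{-1/2}$. By exchangeability and the uniqueness of $Q$,
$$\mathbb E\,\varphi(Z,Z_J)=\frac1{n+1}\,\mathbb E\sum_{i,j}Q_{ij}\,\varphi(Z_i,Z_j)\qquad\text{for all }\varphi\ge0.$$
The columns of $Q$ sum to one, so $Z_J$ has law $\mu$ and $h\le n^{-1/2}$. The first inequality of Lemma 4.4, applied to the empirical measure of $Z_0,\dots,Z_n$, gives
$$\mathbb E\,e^{\beta\langle w,Z-Z_J\rangle^2/2}\le\sqrt2.\tag{A.5}$$
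By Jensen's inequality, $\Delta\le(\ln2)/\beta+n^{-1/2}\le4/\ln n$. Lemma 4.2 gives the claim.

(c) Let $w$ be the unit normal of the hyperplane. An error requires weight at least $\frac12$ on the opposite class. By Markov's inequality and (A.5),
$$R\le2\,\mathbb P\big(|\langle w,Z-Z'\rangle|\ge2\gamma\big)\le2\sqrt2\,e^{-2\beta\gamma^2}+2n^{-1/2}\le5n^{-\gamma^2/2}.\qquad∎$$

### A.4 Tightness of the Bounds

**Lemma A.2.** *Suppose that $\mathbf 1_S(z)=\langle u,z\rangle$ on the support of $\mu$, with $\|u\|\le A$. Then there is a logistic task with the following property. For every voting rule and every $T\subseteq S$ with $\mathbb P(Z'\in S\mid Z\in T)\le\frac23$,*
$$R-R^*\ge\frac{\mu(T)}{1296}\min\{1,B/A\}.$$

**Proof.** Let $\tau=\min\{1,B/A\}/24$. Put $p=\frac12+\tau$ on $S$ and $p=\frac12-3\tau$ off $S$. The logit function is $\frac{16}3$-Lipschitz on $[\frac14,\frac34]$. So this is a logistic task with $\|w\|\le\frac{64}3\tau A\le B$.

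We have $\sum_iV_ip(Z_i)<\frac12$ exactly when the total weight on $S$ is below $\frac34$. Given $Z\in T$, Markov's inequality shows that this has probability at least $\frac19$. Lemma A.1 gives $R-R^*\ge2\tau\mu(T)/108$. ∎

**Proof of Lemma 5.1.** Let $e_0,\dots,e_{4n}$ be orthonormal. Let $Z=0$ with probability $\frac34$, and otherwise let $Z$ be uniform on
$$S=\{(e_0+2e_l)/3:1\le l\le4n\}.$$
Then $\mathbf 1_S(z)=\langle3e_0,z\rangle$. A point of $S$ has squared distance $\frac59$ from the origin and $\frac89$ from the other points of $S$.

Given $Z\in S$, the sample contains a copy of $Z$ with probability at most $\frac1{16}$. Otherwise all sample points at the origin come first in the distance order. The fraction of neighbors in $S$ is then at most the fraction of the sample in $S$. Thus $\mathbb P(Z'\in S\mid Z\in S)\le\frac1{16}+\frac14$ for every $k$. Apply Lemma A.2 with $T=S$. ∎

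**Proof of Theorem 5.2.** Let $\mu$ be uniform on the cube $\mathbb Z_{16}^M$, embedded by one-hot encoding and scaled by $(2M)^{-1/2}$. The indicator of $S_{l,y}=\{x:x_l=y\}$ is a linear functional of norm $\sqrt{2M}$. By Hoeffding's inequality, for any fixed word $x$,
$$\mathbb P(\text{a uniform word agrees with }x\text{ in at least }M/4\text{ positions})\le e^{-2M(3/16)^2}\le e^{-M/15}.\tag{A.6}$$
Take $M=\lceil15\ln(8n)\rceil$. By (3.1) with $k=1$, the expected fraction of positions in which $Z$ and $Z'$ agree is at most $\frac14+\frac18$.

This expected fraction equals the average of $\mathbb P(Z'\in S_{l,y}\mid Z\in S_{l,y})$ over all pairs $(l,y)$. So Lemma A.2 applies with $S=T=S_{l,y}$ for some pair, and $\mu(T)=\frac1{16}$. ∎

**Proof of Lemma 5.4.** We use two published facts.

- For every prime power $r$ and every $i\ge1$, there is a function field over $\mathbb F_{r^2}$ with genus at most $r^i$ and more than $(r-1)r^i$ rational places [20].
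- A function field of genus $g$ with more than $D$ rational places gives, for every integer $0\le s<D$, a linear code of length $D$, dimension at least $s+1-g$, and minimum distance at least $D-s$ [21, Section 2.2].

Take $r=256$, so that $g\le D/255$, and take $s=D/2+g-1$. Passing to a subcode gives a linear code $C$ of dimension exactly $D/2$. Its minimum distance is at least $D/2-D/255\ge0.496D$. It has $2^{8D}$ words and $2^{8D}$ cosets.

Let $\ell=\lfloor0.49D\rfloor$. Since $D\ge65280$, we have $\ell\ge0.489D$. With $H$ the binary entropy,
$$\binom D\ell\ge\frac{2^{DH(\ell/D)}}{D+1}\ge2^{0.99D},\qquad(q-1)^\ell\ge2^{7.8D}.$$
So some coset $C+y$ contains at least $2^{0.79D}$ words of weight $\ell$. This coset is not $C$, because $0<\ell<0.496D$. In characteristic two, $\Gamma_i=C\cup(C+y)$ is a group. Put $\sigma=1$ on $C$ and $\sigma=-1$ on $C+y$. ∎

**Proof of Theorem 5.3.** Let $m=\lceil\ln\ln n\rceil$. Let $i_0$ be the least $i\ge1$ with $D_i\ge100m$, so that $D_{i_0}=\mathcal O(m)$. Put
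$$\mathcal I=\{i_0,\dots,i_0+m-1\},\qquad\mathcal A=\{41,\dots,10240\},\qquad\theta=0.005.$$

*Step 1: the blocks.* A block is a finite abelian group with a $[0,1]$-valued kernel $\kappa$ that depends only on the difference of its arguments and equals 1 on the diagonal.

The *cube block* is $\mathbb Z_{16}^M$ with $M=200D_{i_0}$. Its kernel is the fraction of agreeing positions.

A *code block* is specified by a number $a\in\mathcal A$ and a set of levels $\mathcal J$, which is either $\mathcal I$ or a singleton in $\mathcal I$. Put $t_i=aD_i/4$. For $i\in\mathcal J$ let $\Omega_i=\Gamma_i\times\mathbb F_2^{p_i}$, with the padding lengths $p_i\ge0$ chosen so that
$$\prod_{l\in\mathcal J,\ l\le i}|\Omega_l|=2^{t_i}.$$
This is possible because $a(D_i-D_i/256)/4\ge8D_i+1$. Extend $\sigma$ to $\Omega_i$ by ignoring the padding.

For two elements of $\Omega_i$, let $\kappa_i$ be zero if their paddings differ, and otherwise the fraction of positions in which their words agree. The block is $\prod_{i\in\mathcal J}\Omega_i$, with the kernel
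$$\kappa(x,x')=\frac1{(1+\theta)|\mathcal J|}\sum_{i\in\mathcal J}\Big(\mathbf 1\{x_{<i}=x'_{<i}\}\,\kappa_i(x_i,x'_i)+\theta\,\mathbf 1\{\sigma(x_i)=\sigma(x'_i)\}\Big).\tag{A.7}$$

For part (a), take the cube block and the code blocks $(a,\mathcal I)$ with $a\in\mathcal A$. For part (b), take the cube block and the code blocks $(a,\{i\})$ with $a\in\mathcal A$ and $i\in\mathcal I$. The number $N$ of blocks is $10201$ in (a) and at most $10201m$ in (b). Let $\mu$ give mass $1/N$ to each block, spread uniformly.

*Step 2: the embedding.* Each kernel is a nonnegative combination of kernels $\mathbf 1\{\phi(x)=\phi(x')\}$. One-hot encoding therefore embeds the points so that inner products are $(1+\kappa)/4$ within a block and zero between blocks. Squared distances are then $(1-\kappa)/2$ within a block and 1 between blocks.

Choose one level $i$ in each code block. Let $S$ be the union of the corresponding sets $\{\sigma(x_i)=1\}$ and the subset $S_0=\{x_1=0\}$ of the cube. The indicator of each of these sets is a multiple of one coordinate. Hence $\mathbf 1_S$ is linear, with squared norm
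$$4M+804\,m|\mathcal A|=\mathcal O(m)$$
in both constructions. In (b) each code block has only one level, so $S$ is fixed.

*Step 3: there are no hubs.* The probability that a sample point at $x'$ is selected for a query at $x$ depends only on two numbers. These are the masses of the open and the closed ball around $x$ whose radius is the distance from $x$ to $x'$.

Both masses are unchanged when $x$ and $x'$ are swapped. For points in the same block, the balls lie in that block and are translates of each other. For points in different blocks, the masses are $1/N$ and 1. So the law of $(Z,Z')$ is symmetric, and $\nu=\mu$ for every sample size and every $k$.

Now fix $k\le n$ and put $\lambda=\log_2(n/k)$. It suffices to choose $S$ as above and find $T\subseteq S$ with
$$\mu(T)\ge\frac1{16N},\qquad\mathbb P(Z'\in S\mid Z\in T)\le\frac23.\tag{A.8}$$
Lemma A.2 then gives excess risk at least $(c/N)\min\{1,B/\sqrt m\}$. This proves (a). It also proves (b), where $S$, and hence the task, does not depend on $k$.

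*Step 4: the case $\lambda\le10D_{i_0}$.* Take $T=S_0$ and condition on $Z$ lying in the cube. By (3.1) and (A.6), the probability that $Z'$ lies in the cube and agrees with $Z$ in at least $M/4$ positions is at most $2^\lambda e^{-M/15}\le\frac18$.

Let $\pi$ be the probability that $Z'$ lies in the cube. It is the same for every query in the cube. Averaging over positions and symbols, and using their symmetry, gives
$$\mathbb P(Z'\in S_0\mid Z\in S_0)\le\frac\pi4+\frac18.$$
All points outside the cube are equally far from the query, and $S$ contains half of their mass. Since ties are broken uniformly, they contribute $(1-\pi)/2$. The total is at most $\frac58$, so (A.8) holds.

*Step 5: the case $\lambda>10D_{i_0}$.* As $a$ ranges over $\mathcal A$, the intervals $[(a-1)D_i/4,\ aD_i/4]$ cover $[10D_i,10D_{i+1}]$. Also $\lambda\le\log_2n\le10D_{i_0+m}$. So some code block has a level $i$ with
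$$t_i-D_i/4\le\lambda\le t_i.$$
Use this level of this block in the definition of $S$. Let $T$ be the part of $S$ in this block, so that $\mu(T)=1/(2N)$.

Fix a query $x\in T$ and define two subsets of its block.

- $E_x$ consists of the points that agree with $x$ at all levels up to and including $i$.
- $P_x$ consists of the points $x'$ that agree with $x$ below level $i$ and have the same signs as $x$ above level $i$. At level $i$ they have the same padding as $x$, and the difference of the words has $\sigma=-1$ and weight at most $0.49D_i$.

By Lemma 5.4,
$$\mu(E_x)=2^{-t_i}/N,\qquad\mu(P_x)\ge2^{-t_i+D_i/2-m}/N.$$

We claim that every point of $P_x$ is strictly closer to $x$ than every point of $S\setminus E_x$. Let $s$ be the number of levels of the block below $i$. For $x'\in P_x$, the sum in (A.7) is at least
$$s+0.51+\theta(|\mathcal J|-1)=s+0.505+\theta|\mathcal J|.$$
Now take $x'\in T\setminus E_x$. If it first differs from $x$ below level $i$, the sum is at most $s+\theta|\mathcal J|$. If it first differs at level $i$, then $\kappa_i\le0.504$ by Lemma 5.4, because the signs agree. The sum is then at most $s+0.504+\theta|\mathcal J|$. Points in other blocks are farther still. This proves the claim.

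Since $n=k2^\lambda$, the expected number of sample points in $E_x$ is at most $k/N\le k/4$. Since $D_i\ge100m$ and $\log_2N\le14+m$, the expected number in $P_x$ is at least
$$k\,2^{D_i/4-m}/N\ge16k.$$
By Chebyshev's inequality, $P_x$ contains at least $k$ sample points with probability at least $\frac34$. On that event, the claim shows that every neighbor in $S$ lies in $E_x$. Therefore
$$\mathbb P(Z'\in S\mid Z=x)\le\tfrac14+\tfrac14,$$
and (A.8) holds. ∎
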